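\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\renewcommand\P{\mathbf{P}}
\newcommand\E{\mathbf{E}}
\newcommand\1{\mathbf{1}}
\newcommand\K{\mathcal{K}}
\newcommand\J{\mathcal{J}}

\newtheorem{prop}{Property}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{define}{Definition}

\title{Random Generation of Independent Sets at Every Fugacity\\ on Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hard-core model gives weight $\lambda^{|I|}$ to an independent set $I$, and concentrates on maximum independent sets when the fugacity $\lambda$ is large. On sparse Erd\H{o}s--R\'enyi graphs with a giant component, the known polynomial-time samplers require $\lambda$ to stay below a finite threshold.

We remove this restriction on $G(n,c/n)$ for every $c<e$. We give an exact sampler and an approximate counting algorithm that run in polynomial time with high probability, with an exponent that does not depend on $\lambda$. This covers uniform maximum independent sets, as well as i.i.d.\ vertex weights. The constant $e$ is the exact threshold for correlations to decay at every fugacity. For fugacities bounded away from zero, we obtain the same algorithms on random graphs with pure power-law degrees of any exponent $\tau>2$.
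\end{abstract}

\section{Introduction}

A set of vertices of a graph $G$ is \emph{independent} if it spans no edge. Given fugacities $\lambda_v\ge0$, the \emph{hard-core model} is the distribution
$$P_G(I)=\frac1{Z(G)}\prod_{v\in I}\lambda_v$$
on independent sets. It is the stationary law of the Glauber dynamics and of idealized wireless scheduling protocols. Applications often call for large fugacities, since $P_G$ then favors large independent sets. In the worst case this regime is intractable, even on graphs of bounded degree, unless $\mathrm{NP}=\mathrm{RP}$ \cite{Sly10}.

The work of Varloot, Bu\v{s}i\'c and Bouillard \cite{VBB15} suggests that irregular sparse graphs may behave differently. They designed a version of coupling from the past that skips passive events. They showed that its coupling time on a star stays bounded as the common fugacity $\lambda$ grows, and they observed a similar insensitivity in simulations on small scale-free graphs. This raises the question studied here: are there natural random graphs with a giant component on which exact sampling takes polynomial time, \emph{uniformly in $\lambda$}?

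On $G(n,c/n)$ with $c>1$, Sinclair, Srivastava, \v{S}tefankovi\v{c} and Yin \cite{SSSY17} obtained polynomial-time algorithms for $\lambda<c^c/(c-1)^{c+1}$, which is about $2$ when $c$ is close to $e$. Faster algorithms for this range are given in \cite{BGGS21,EF23}. For large $c$, Schiller \cite{Sch26} reaches fugacities of order $1/\sqrt c$. Algorithms for all fugacities are known on bipartite spectral expanders \cite{NP26}, but to our knowledge not on $G(n,c/n)$ for any $c>1$.

More is known about optimization. For $c<e$, the leaf removal procedure of Karp and Sipser \cite{KS81} reduces almost all of $G(n,c/n)$, and replica symmetry is predicted to break at $c=e$ \cite{WH00}. Gamarnik, Nowicki and Swirszcz \cite{GNS06} proved decay of correlations for the optimum with constant weights when $c\le e$, and with exponential weights when $c\le2e$. Power-law graphs are studied by the cavity method in \cite{VW03}. These results concern the optimum. They do not control the Gibbs distribution, or the number of optimal solutions.

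We prove the following.
\begin{itemize}
\item For $c<e$, correlations decay exponentially on the Poisson($c$) Galton--Watson tree for \emph{every} law of i.i.d.\ fugacities, at a rate that depends only on $c$ (Theorem~\ref{thm:tree}). For $c>e$ and large $\lambda$, they do not decay (Theorem~\ref{thm:sharp}).
\item For $c<e$ and any $\lambda\in(0,\infty]$, possibly depending on $n$, one can sample exactly and count approximately on $G(n,c/n)$ in $n^{C}$ operations with high probability, where $C$ does not depend on $\lambda$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:all}). Here $\lambda=\infty$ stands for the uniform distribution on maximum independent sets.
\item The same holds for $\lambda\in[\lambda_0,\infty]$, for any fixed $\lambda_0>0$, on random graphs whose degree distribution $(\pi_d)$ has finite mean and satisfies
$$\sup_{d\ge2}\ d(d-1)\pi_d<\pi_1 .$$
This includes the power-law graphs of \cite{ACL01}, where $\pi_d\propto d^{-\tau}$, for every $\tau>2$. For comparison, the absence of a giant component requires the \emph{sum} $\sum_{d\ge3}d(d-2)\pi_d$ to be at most $\pi_1$.
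\end{itemize}

Correlation decay is usually proved under arbitrary conditioning, and this forces a bound on $\lambda$. We use the randomness of the graph instead. A neighbor can influence a vertex only when the contributions of the other neighbors add up to just below a threshold. An increasing random walk crosses a threshold only once, so this event is unlikely wherever the threshold lies. The argument is in the spirit of Erd\H{o}s's solution of the Littlewood--Offord problem \cite{Erd45}.

Our algorithms use the recursion of Weitz \cite{Wei06}, with a degree-dependent truncation in the style of \cite{LLY13}. The sampler executes a recursive coupling along Weitz's tree, of the kind used in \cite{CF24}. Turning a local coupling into an incremental sampler is also the approach of \cite{WY24}. We do not analyze the Glauber dynamics, or the sampler of \cite{VBB15}.

Section~\ref{sec:rec} recalls the recursion and defines the random graphs. Section~\ref{sec:contraction} contains the contraction estimates. Section~\ref{sec:gen} turns them into algorithms, and Section~\ref{sec:concl} lists what remains open.

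\section{The Cavity Recursion}\label{sec:rec}

\subsection{Messages}

For a vertex $v$ of a finite graph $H$, define the \emph{message}
$$X(H,v)=\log\frac{Z(H)}{Z(H-v)}\in[0,\log(1+\lambda_v)].$$
The probability that $v$ is occupied under $P_H$ is $p(H,v)=1-e^{-X(H,v)}$.

\begin{prop}[\cite{Wei06}]\label{prop:weitz}
Let $u_1,\dots,u_r$ be the neighbors of $v$ in $H$, listed by label, and let $H_i=H-\{v,u_1,\dots,u_{i-1}\}$. Then
\begin{equation}\label{eq:rec}
X(H,v)=\log\big(1+\lambda_ve^{-S}\big),\qquad S=\sum_{i=1}^rX(H_i,u_i).
\end{equation}
\end{prop}

This follows from $Z(H)=Z(H_1)+\lambda_vZ(H_{r+1})$. The derivative of the right-hand side with respect to each incoming message is $-(1-e^{-X})$, where $X$ is its value.

Iterating \eqref{eq:rec} gives the \emph{computation tree} of $(H,v)$, in which the children of $(H,v)$ are the $(H_i,u_i)$. Each node corresponds to a self-avoiding path from $v$.

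\subsection{Random Graphs and Trees}

Let $G$ be the configuration model with degrees $d_1,\dots,d_n$ of sum $2m$. Its half-edges are paired uniformly at random, and loops and repeated edges are ignored in the hard-core model. A \emph{leaf} is a vertex with $d_v=1$.

We assume that the empirical degree distribution converges to a law $\pi$, that $2m/n\to\sum_dd\pi_d\in(0,\infty)$, and that $\max_vd_v\le n^{1-\beta}$ for some $\beta>0$. Set
$$\hat\pi_j=\frac{(j+1)\pi_{j+1}}{\sum_dd\pi_d},\qquad a_j=j\hat\pi_j,\qquad q=\hat\pi_0 .$$
We write $\hat\pi^{(n)}_j$ and $a^{(n)}_j$ for the same quantities computed from the empirical distribution.

\begin{define}[The two settings]
\leavevmode
\begin{itemize}
\item[\textup{(P)}] The law $\pi$ is Poisson with mean $c<e$, and $\sum_ve^{d_v}=O(n)$. The fugacities are i.i.d., with an arbitrary law on $[0,\infty)$, and independent of $G$. We let $\theta$ solve $\theta=e^{-c\theta}$ and set $\rho=c\theta$. Then $\rho e^\rho=c$, so $\rho<1$.
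\item[\textup{(L)}] There is $\rho\in(0,1)$ with $d(d-1)\pi_d\le\rho\pi_1$ for all $d\ge2$, that is, $a_j\le\rho q$ for all $j$. All fugacities equal some $\lambda\ge\lambda_0$, where $\lambda_0>0$ is fixed. We set $L=\log(1+\lambda)$.
\end{itemize}
\end{define}

Our algorithms add vertices one at a time, so we also allow \emph{dilution} with a parameter $s\in[0,1]$. Each vertex independently keeps its fugacity with probability $s$, and otherwise gets fugacity $0$. In setting (L), leaves always keep their fugacity.

\emph{No constant below depends on $s$, on $\lambda$, or on the law of the fugacities.}

Consider the Galton--Watson tree with offspring law $\hat\pi$. It carries fugacities as above, with childless vertices as its leaves. Give arbitrary messages in $[0,\infty]$ to the vertices at depth $k\ge1$, and apply \eqref{eq:rec}. The possible messages of the root form the \emph{depth-$k$ interval} $[X_k^-,X_k^+]$. These intervals are nested. By monotonicity, their endpoints are obtained when the messages at depth $k$ are all $0$ or all $\infty$.

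\section{Contraction at Every Fugacity}\label{sec:contraction}

We first show that the depth-$k$ intervals shrink exponentially, and that the condition $c<e$ is sharp. We then bound the total influence carried by long paths.

\subsection{The Crossing Inequality}

Let $\mu$ be a law on $[0,\infty)$, and let $S_j$ be the sum of the first $j$ terms of an i.i.d.\ sequence of law $\mu$. Let $T\mu$ be the law of the root's message when its children send i.i.d.\ messages of law $\mu$.

Let $\lambda_*$ be an independent copy of the fugacity of a non-leaf vertex. For $y>0$, put $t_y=\log(\lambda_*/(e^y-1))$. Then $\log(1+\lambda_*e^{-S})>y$ if and only if $S<t_y$. For a nonnegative function $w$ on $(0,\infty)$, define
$$(\K_\mu w)(y)=\sum_{j\ge1}a_j\,\E\big[w(t_y-S_{j-1});\ S_{j-1}<t_y\big].$$

This operator is the linearization of $T$. Suppose that $\mu$ depends smoothly on a parameter, with derivative $\nu$, a signed measure of total mass zero. Then $\hat\pi_j\P(S_j<t_y)$ has derivative
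\begin{equation}\label{eq:lin}
-a_j\,\E\big[\nu[t_y-S_{j-1},\infty);\ S_{j-1}<t_y\big].
\end{equation}
The sum of the terms $\hat\pi_j\P(S_j<t_y)$ over $j\ge1$ is $T\mu(y,\infty)$, up to a term that does not depend on $\mu$.

\begin{prop}\label{prop:crossP}
In setting \textup{(P)}, let $w_\mu(z)=\min\{\theta,\mu[z,\infty)\}$. For every law $\mu$ and every $y>0$,
$$(\K_\mu w_\mu)(y)\le\rho\,\min\{\theta,\ T\mu(y,\infty)\}.$$
\end{prop}

\begin{proof}
Here $a_j=c\hat\pi_{j-1}$. Hence $(\K_\mu w)(y)=c\,\E[w(t_y-S);S<t_y]$, where $S$ is the sum of a Poisson($c$) number of samples of $\mu$. In particular
\begin{equation}\label{eq:K1}
(\K_\mu1)(y)=c\,T\mu(y,\infty).
\end{equation}
As $w_\mu\le\theta$, this gives $(\K_\mu w_\mu)(y)\le\rho\,T\mu(y,\infty)$.

For the other bound, write $\mu=\theta\mu'+(1-\theta)\mu''$, where $\mu'$ is the top $\theta$-fraction of $\mu$, with an atom split if necessary. Then $w_\mu(z)=\theta\mu'[z,\infty)$. By Poisson thinning,
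$$S=S''+\xi_1+\dots+\xi_N,$$
where the $\xi_i$ have law $\mu'$, the variable $N$ is Poisson($\rho$), and $S'',N,\xi_1,\xi_2,\dots$ are independent. Therefore
$$(\K_\mu w_\mu)(y)=\rho\,\P\Big(\sum_{i\le N}\xi_i<t_y-S''\le\sum_{i\le N+1}\xi_i\Big).$$
Given $t_y$, $S''$ and the $\xi_i$, at most one value of $N$ realizes this event. Since $\rho\le1$, its probability is at most $\max_j\P(N=j)=e^{-\rho}=\theta$.
\end{proof}

\begin{prop}\label{prop:crossL}
In setting \textup{(L)}, suppose that $\mu$ is supported on $[0,L]$ and $\mu\{L\}\ge q$. Then $\K_\mu\1_{(0,L]}\le\rho\,\1_{(0,L]}$.
\end{prop}

\begin{proof}
For $y>L$ we have $t_y<0$, and the left-hand side vanishes. In general it is at most $\rho q$ times the expected number of $j\ge0$ with $S_j\in[t_y-L,t_y)$. Once the walk $(S_j)$ enters this interval, it leaves for good no later than its next step of size $L$. The expected number of visits is thus at most $1/q$.
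\end{proof}

Let $\J=[0,\infty)$ in setting (P) and $\J=[0,L]$ in setting (L). Let $d_{\rm K}$ denote the Kolmogorov distance between laws.

\begin{thm}\label{thm:tree}
In both settings there is a constant $C$ such that
$$d_{\rm K}(X_k^-,X_k^+)\le C\rho^k\qquad\text{for all }k\ge1.$$
The depth-$k$ intervals almost surely shrink to a point. Its law $\mu$ satisfies $T\mu=\mu$ and
\begin{equation}\label{eq:power}
\sup_{y>0}\,(\K_\mu^j\1_\J)(y)\le C\rho^j\qquad\text{for all }j\ge0 .
\end{equation}
\end{thm}

\begin{proof}
The laws of $X_k^\pm$ are the images under $T^{k-1}$ of the laws of $X_1^\pm$, in some order.

\emph{Setting} (P). Let $\mu_1$ run linearly from the law of $X_1^-$ to that of $X_1^+$, as a parameter goes from $0$ to $1$. Put $\mu_k=T^{k-1}\mu_1$. A compound Poisson law is an entire power series in its jump law, so $\mu_k$ is smooth in total variation. Call its derivative $\nu_k$.

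We have $|\nu_1[z,\infty)|\le1$. By \eqref{eq:lin} and \eqref{eq:K1}, letting $y\uparrow z$,
$$|\nu_2[z,\infty)|\le c\,\mu_2[z,\infty)\le(c/\theta)\,w_{\mu_2}(z).$$
In the same way, \eqref{eq:lin} and Property~\ref{prop:crossP} give by induction
$$|\nu_k[z,\infty)|\le(c/\theta)\rho^{k-2}w_{\mu_k}(z)\le c\rho^{k-2}.$$
Integrating over the parameter proves the first claim.

\emph{Setting} (L). The laws allowed in Property~\ref{prop:crossL} form a convex set. It contains the laws of $X_1^\pm$ and is preserved by $T$. Integrate \eqref{eq:lin}, term by term, along the segment between two such laws $\mu$ and $\tilde\mu$. This gives $d_{\rm K}(T\mu,T\tilde\mu)\le\rho\,d_{\rm K}(\mu,\tilde\mu)$, and the first claim follows.

In both settings, the limits of $X_k^-$ and $X_k^+$ are ordered and have the same law, so they are equal. The limit satisfies \eqref{eq:rec} by continuity, whence $T\mu=\mu$. In setting (L), \eqref{eq:power} follows by iterating Property~\ref{prop:crossL}. In setting (P), it follows from $\K_\mu1\le(c/\theta)w_\mu$ and $\K_\mu w_\mu\le\rho w_\mu$.
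\end{proof}

In particular, the largest effect of a boundary condition at depth $k$ on the occupation probability of the root has expectation
$$\E\big[e^{-X_k^-}-e^{-X_k^+}\big]=\int_0^\infty e^{-y}\,\P(X_k^-\le y<X_k^+)\,dy\le C\rho^k .$$

\subsection{Optimality of the Constant $e$}

\begin{thm}\label{thm:sharp}
Let $c>e$. On the Poisson$(c)$ tree with a sufficiently large common fugacity $\lambda$, we have $\inf_k\E[X_k^+-X_k^-]>0$.
\end{thm}

\begin{proof}
We perturb the two-cycle that appears in \cite{KS81}. Let $f(x)=e^{-cx}$. The derivative of $f\circ f$ at the fixed point of $f$ exceeds $1$, and $f(f(0))>0$. So there are $\theta^-<\theta^+$ with $f(\theta^\pm)=\theta^\mp$. The logarithmic mean of $c\theta^-$ and $c\theta^+$ equals $1$. Their geometric mean is smaller, so $c^2\theta^-\theta^+<1$.

Let $L=\log(1+\lambda)$ and cut the tree at depth $h$. Mark each vertex at depth $h$ independently with probability $\theta^+$. Give it message $L$ if it is marked, and $0$ otherwise. Mark any other vertex if and only if it has no marked child. The root is then marked with probability $\theta^+$ for even $h$, and $\theta^-$ for odd $h$. Call its message $Y_h$, and set
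$$g_h=\begin{cases}\E[L-Y_h;\ \text{root marked}]&\text{for even }h,\\ \E[Y_h;\ \text{root unmarked}]&\text{for odd }h.\end{cases}$$
Note that $g_0=0$, and that the marked and unmarked children of the root form independent Poisson families.

We have $L-\log(1+\lambda e^{-S})\le S$. For odd $h$, this gives $g_{h+1}\le c\theta^+g_h$.

If the children send messages $Y_u\in[0,L]$ with sum $S$, we also have
$$\log(1+\lambda e^{-S})\le\log2+(L-S)^+\le\log2+L\prod_{u\text{ marked}}(1-Y_u/L).$$
For even $h$, take the expectation on the event that some child is marked. This gives
$$g_{h+1}\le\log2+L\theta^-\big(e^{cg_h/L}-1\big).$$

Choose $U$ with $c\theta^+\log2+c^2\theta^-\theta^+U<U$. For large $L$, induction gives $g_h\le U$ for even $h$ and $g_h\le U/(c\theta^+)$ for odd $h$. Since $Y_h\in[X_k^-,X_k^+]$ for all $h\ge k$,
$$\E[X_k^+-X_k^-]\ge(\theta^+-\theta^-)L-U-U/(c\theta^+),$$
which is positive for large $L$.
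\end{proof}

\subsection{Influence Along a Path}

We return to settings (P) and (L).

\begin{define}[Block]
A \emph{block} of type $\mathbf j=(j_1,\dots,j_K)$ is a path on vertices $1,\dots,K$. Vertex $i$ has an independent fugacity $\lambda_i$ distributed as $\lambda_*$, and $j_i-1$ \emph{side children}. Each side child is the root of an independent Galton--Watson tree.
\end{define}

Let $\sigma_i$ be the sum of the limiting messages of the side children of $i$, and let $z_i=\lambda_ie^{-\sigma_i}$. Given an \emph{input} $x_{K+1}=x$, define
$$x_i=\log(1+z_ie^{-x_{i+1}}),\qquad p_i=1-e^{-x_i},\qquad Q_K(x)=\prod_{i=1}^Kp_i=\Big|\frac{dx_1}{dx}\Big|.$$
For a nonnegative function $\Phi$ of the block, put
$$\langle\Phi\rangle=\sum_{\mathbf j}a_{j_1}\cdots a_{j_K}\,\E[\Phi\mid\mathbf j].$$
This is integration against a product of $K$ identical measures, one for each $z_i$.

We will use the partition functions $Z_1$ and $Z_2$ of the paths $1,\dots,K$ and $2,\dots,K$, with fugacities $z_1,\dots,z_{K-1},z_Ke^{-x}$. Telescoping gives
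\begin{equation}\label{eq:Q}
x_1=\log\frac{Z_1}{Z_2},\qquad Q_K(x)=\frac{z_1\cdots z_K\,e^{-x}}{Z_1Z_2}.
\end{equation}

In a graph with cycles, the input of a block may depend on the block itself. We therefore need a supremum inside the expectation, and it must not cost a factor that depends on $\lambda$.

\begin{prop}\label{prop:sup}
We have $\big\langle\sup_{x\in\J}Q_K(x)\big\rangle\le CK\rho^K$.
\end{prop}

\begin{proof}
Let $x_i(\J)$ be the range of $x_i$ as the input runs over $\J$. If $y$ is interior to $x_i(\J)$, then $\log(\lambda_i/(e^y-1))-\sigma_i$ is interior to $x_{i+1}(\J)$. By induction and \eqref{eq:power},
\begin{equation}\label{eq:range}
\big\langle\1\{y\in\operatorname{int}x_i(\J)\}\big\rangle\le(\K_\mu^{K-i+1}\1_\J)(y)\le C\rho^{K-i+1}.
\end{equation}

We next show that, for each fixed $x\ge0$,
\begin{equation}\label{eq:fixed}
\langle Q_K(x)\rangle\le C\rho^K .
\end{equation}
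Consider the path with partition function $Z_1$, and multiply the fugacity of vertex $1$ by $e^{-x'}$. Let $\psi(x')$ be the resulting occupation probability of vertex $K$. Differentiating $x_1=\log Z_1-\log Z_2$ in $x$ gives $Q_K(x)=|\psi(0)-\psi(\infty)|$.

In setting (L), $\psi(L)$ is the average of $\psi(0)$ and $\psi(\infty)$ with weights $Z_1$ and $\lambda Z_2$. Since $Z_1\le(1+\lambda)Z_2$, we get $Q_K(x)\le(2+1/\lambda_0)|\psi(0)-\psi(L)|$. In both settings, $Q_K(x)$ is thus at most a constant times the length of $\psi(\J)$.

Now $\psi(x')=\phi(x'_K)$, where $x'_K$ is the output of the block read in the opposite direction with input $x'$. The function $\phi:[0,\infty)\to[0,1)$ is continuous and increasing, and depends only on $x$. The length of $\psi(\J)$ is therefore $\int\1\{y\in\operatorname{int}x'_K(\J)\}\,d\phi(y)$. As $\langle\cdot\rangle$ is invariant under reversal, \eqref{eq:range} implies \eqref{eq:fixed}.

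Finally, $|Q_K'(x)|\le\sum_iQ_{i-1}(x_i)\,|dp_i/dx|$, where $Q_{i-1}$ refers to vertices $1,\dots,i-1$ and $Q_0=1$. Each $x_i$ is monotone in $x$, so a change of variables gives
$$\sup_{x\in\J}Q_K(x)\le Q_K(0)+\sum_{i=1}^K\int_0^\infty Q_{i-1}(y)\,\1\{y\in\operatorname{int}x_i(\J)\}\,e^{-y}\,dy .$$
For fixed $y$, the first two factors depend on disjoint sets of vertices. The result follows from \eqref{eq:range} and \eqref{eq:fixed}.
\end{proof}

We now replace $Q_K$ by a bound that can be read from a bounded neighborhood of the block. In setting (P), put $\lambda_0=0$.

\begin{define}[Weights]
The \emph{crude weight} of a vertex with $\ell$ leaves among its side children is $b=(1+\lambda_0)^{1-\ell}$. The crude weight $b$ of a block is the product of those of its vertices.

Fix integers $k,D\ge1$ and $\delta\in(0,1)$. The \emph{side forest} of a block consists of its side children and their descendants within distance $k$. Let $W$ be the supremum of $Q_K(x)$ when $x$ ranges over $\J$ and the message of each side child ranges over its depth-$k$ interval. The \emph{weight} of the block is
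$$\omega=\begin{cases}\max\{W,\delta b\}&\text{if the side forest has at most $D$ vertices,}\\ b&\text{otherwise.}\end{cases}$$
\end{define}

In setting (L), a vertex with $\ell$ side leaves has $p_i\le\min\{1,\lambda(1+\lambda)^{-\ell}\}\le(1+\lambda_0)^{1-\ell}$. In setting (P), $b=1$. So in both settings $W\le b$ and $\delta b\le\omega\le b$.

Write $\E_n$ for expectation when the side trees have offspring law $\hat\pi^{(n)}$. Let $\bar b(d)$ be the value of $\E_nb$ for a vertex with $(d-2)^+$ side children. There is $\eta_0>0$ such that
\begin{equation}\label{eq:tail}
\sum_v(1+d_v^2)\,e^{\eta_0d_v}\,\bar b(d_v)=O(n).
\end{equation}
In setting (P), this follows from $\sum_ve^{d_v}=O(n)$. In setting (L), $\bar b(d)$ decays exponentially in $d$, because $\hat\pi_0^{(n)}\to q>0$.

\begin{prop}\label{prop:block}
There are $K,k,D,\delta$ and $\eta\in(0,\eta_0/2]$ such that, for all large $n$,
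$$\sum_{\mathbf j}\Big(\prod_{i=1}^Ka^{(n)}_{j_i}e^{\eta(j_i+1)}\Big)\E_n[\omega\mid\mathbf j]\le\frac12 .$$
\end{prop}

\begin{proof}
Choose $K$ so that the bound of Property~\ref{prop:sup} is at most $1/8$. By \eqref{eq:tail} and $\omega\le b$, there is $j_0$ such that the types with some $j_i>j_0$ contribute at most $1/8$, for all large $n$ and all $\eta\le\eta_0/2$. Finitely many types remain.

Fix one of them, and work with the limiting law $\hat\pi$. Let $[\sigma_i^-,\sigma_i^+]$ be the sum of the depth-$k$ intervals of the side children of $i$. It contains $\sigma_i$. Since $d_{\rm K}$ is subadditive under convolution, Theorem~\ref{thm:tree} gives $d_{\rm K}(\sigma_i^-,\sigma_i^+)\le Cj_0\rho^k$.

We pass from $\sup_xQ_K$ to $W$ by replacing each $\sigma_i$ in turn by a supremum over its interval. At step $i$, let $F(t)$ be the current quantity with $\sigma_i$ set to $t\in\mathbb R$. The random function $F$ is independent of $(\sigma_i^-,\sigma_i,\sigma_i^+)$, and $F\le1$.

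By \eqref{eq:Q}, $Q_K$ is either zero or jointly log-concave in $(\sigma_1,\dots,\sigma_K,x)$. Hence $F$ is zero or log-concave, and each set $\{F>u\}$ is an open interval. Suppose that this interval meets $[\sigma_i^-,\sigma_i^+]$ but misses $\sigma_i$. Then its left endpoint lies in $[\sigma_i^-,\sigma_i^+)$, or its right endpoint lies in $(\sigma_i^-,\sigma_i^+]$. Given $F$, each of these events has probability at most $d_{\rm K}(\sigma_i^-,\sigma_i^+)$. Integrating over $u\in(0,1)$ and summing over $i$,
$$\E[W\mid\mathbf j]\le\E\big[\sup_xQ_K\mid\mathbf j\big]+2CKj_0\rho^k .$$

Moreover $b\le(1+\lambda_0)^K$, and the side forest is almost surely finite. We can therefore choose $k$, then $D$ and $\delta$, so that the remaining types contribute at most $1/4$ to $\langle\omega\rangle$.

Finally, $\hat\pi^{(n)}\to\hat\pi$ in total variation, and for these types $\omega$ is bounded and depends on boundedly many offspring numbers. Taking $\eta$ small and $n$ large increases their contribution by at most $1/8$.
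\end{proof}

\section{Random Generation}\label{sec:gen}

\subsection{Sampling Algorithm}

\paragraph{Bounding a message.}
Given $M\ge1$, we truncate the computation tree as follows. A node reached by the path $v_0,\dots,v_\ell$ is \emph{cut} if $v_\ell$ is not a leaf and $\sum_{i\le\ell}d_{v_i}>M$. Cut nodes are not expanded. Degrees and leaves always refer to $G$. The truncated tree has at most $2^M$ nodes, by induction from $1+d\,2^{M-d}\le2^M$ for $1\le d\le M$.

For a node $(H,v)$, let $\bar X$ be the value of \eqref{eq:rec} when only the leaves adjacent to $v$ in $H$ contribute to $S$. Put $\bar p=1-e^{-\bar X}$. An \emph{assignment} gives each cut node a value in $[0,\bar X]$, and the other values follow from \eqref{eq:rec}. The true messages form one assignment.

By monotonicity, the range of the value at the root over all assignments is an interval, computed by two passes through the tree. We call it \textsc{Bounds}$(H,v,M)$. It always contains $X(H,v)$. In terms of $e^X$, the computation uses only rational operations.

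\paragraph{Flipping an exact coin.}
The procedure \textsc{Coin}$(H,v)$ draws $U$ uniformly in $[0,1]$. It computes \textsc{Bounds}$(H,v,M)$ for $M=1,2,\dots$ until it can decide whether $U<p(H,v)$, and returns the answer. It halts almost surely, since no node is cut once $M\ge2m$.

\paragraph{Adding a vertex.}
Algorithm~\ref{alg:sample} builds the sample one vertex at a time, with the notation of Property~\ref{prop:weitz}. The initial graph $G_0$ is empty in setting (P). In setting (L) it is the subgraph induced by the leaves, whose components have at most two vertices.

\begin{algorithm}[ht]
\caption{Exact Sampling by Insertion}\label{alg:sample}
\begin{algorithmic}
\Function{Sample}{$G$}
 \State $H\gets G_0$, and draw $I\sim P_{G_0}$
 \For{each vertex $v$ outside $G_0$, in uniformly random order}
  \State $H\gets$ the subgraph of $G$ induced by $V(H)\cup\{v\}$
  \State $I\gets$ \Call{Insert}{$H,v,I$}
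 \EndFor
 \State \Return $I$
\EndFunction
\Statex
\Function{Insert}{$H,v,I$} \Comment{from $P_{H-v}$ to $P_H$}
 \If{\Call{Coin}{$H,v$}}
  \State \textbf{for} $i=1,\dots,r$ \textbf{do} $I\gets$ \Call{Delete}{$H_i,u_i,I$}
  \State $I\gets I\cup\{v\}$
 \EndIf
 \State \Return $I$
\EndFunction
\Statex
\Function{Delete}{$H,v,I$} \Comment{from $P_H$ to $P_{H-v}$}
 \If{$v\in I$}
  \State $I\gets I\setminus\{v\}$
  \State \textbf{for} $i=r,\dots,1$ \textbf{do} $I\gets$ \Call{Insert}{$H_i,u_i,I$}
 \EndIf
 \State \Return $I$
\EndFunction
\end{algorithmic}
\end{algorithm}

We say that a call \emph{branches} if its test succeeds.

\begin{prop}\label{prop:exact}
On every graph, \textsc{Sample} returns an exact sample of $P_G$. During one insertion, the probability of branching at a given node of the computation tree is the product of the values $p(\cdot,\cdot)$ along the path from the root to that node, inclusive.
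\end{prop}

\begin{proof}
Under $P_H$, the set $I$ has law $P_{H_1}$ given $v\notin I$, and $I\setminus\{v\}$ has law $P_{H_{r+1}}$ given $v\in I$. Also $H_{i+1}=H_i-u_i$. By induction on the size of $H$, both functions transform the laws as indicated.

The same induction shows that, conditionally on a call being made, its input has the indicated law. So a call at $(H,v)$ branches with conditional probability $p(H,v)$.
\end{proof}

\subsection{Decay on the Computation Tree}

Fix an assignment. For a cut node reached by $v_0,\dots,v_\ell$, let $p_i=1-e^{-x_i}$, where $x_i$ is the value at the $i$th node of the path. The \emph{influence} of the cut node is $p_0\cdots p_{\ell-1}\bar p_\ell$.

\begin{prop}\label{prop:decay}
There is a constant $C_1$ such that, for each dilution parameter $s$, the following holds with probability $1-O(n^{-4})$. For every vertex set $R$, every $v\notin R$, every $M\le\log^2n$ and every assignment, the influences of the cut nodes in the tree of $(G-R,v)$ sum to at most
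$$n^6e^{C_1|R|-\eta M}.$$
\end{prop}

\begin{proof}
Take the constants of Property~\ref{prop:block}. Set $\kappa=(1+\lambda_0)/\delta$ and $C_1=\log\kappa$.

\emph{Step 1: very large degrees.}
In setting (P), no degree exceeds $\log^3n$ when $n$ is large. In setting (L), pair $\lfloor\frac12\log^3n\rfloor$ half-edges of such a vertex one at a time. Each reaches a leaf with conditional probability at least $q-o(1)$. By a Chernoff bound, with probability $1-O(n^{-4})$ every such vertex has at least $\frac q4\log^3n$ adjacent leaves. Cut nodes at these vertices then have total influence at most
$$2^M(1+\lambda_0)^{1+|R|-\frac q4\log^3n}\le e^{C_1|R|-\eta M}.$$

\emph{Step 2: reduction to a first moment.}
A \emph{route} $\gamma$ is a sequence of distinct vertices $v_0,\dots,v_\ell$, with a pair of half-edges for each step, such that $|\gamma|=\sum_id_{v_i}\le2\log^3n$. It is present in $G$ with probability $(1+o(1))(2m)^{-\ell}$. Every cut node not treated in Step 1 is reached by a route with $|\gamma|>M$.

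Let $Y_\gamma$ be the supremum of $\kappa^{-|R|}p_0\cdots p_{\ell-1}\bar p_\ell$ over all $R$, $M$ and assignments for which $\gamma$ is present and leads to a cut node. Set $Y_\gamma=0$ if there are none. The remaining influences sum to at most $\kappa^{|R|}e^{-\eta M}\sum_\gamma e^{\eta|\gamma|}Y_\gamma$. By Markov's inequality, it suffices to prove
\begin{equation}\label{eq:moment}
\E\sum_\gamma e^{\eta|\gamma|}Y_\gamma=O(n).
\end{equation}

\emph{Step 3: coupling with independent forests.}
Condition on the presence of $\gamma$. Divide $v_1,\dots,v_{\ell-1}$ into blocks of $K$ consecutive vertices, leaving fewer than $K$ over. The leftover vertices and the ends of $\gamma$ are called \emph{loose}. A half-edge of a route vertex that $\gamma$ does not use is a \emph{side half-edge}.

Visit the blocks and loose vertices in order, and build an \emph{ideal} side forest for each. To explore a half-edge, draw one of all $2m$ half-edges uniformly. Attach a fresh copy of its vertex, with a fresh fugacity, whose other half-edges may be explored in turn. We explore all side half-edges. For a block, we continue until its side forest is complete or has more than $D$ vertices. The ideal forests are independent, with the laws used in Property~\ref{prop:block}. From now on, $\omega$ and $b$ refer to them.

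We use the same draws to expose $G$. A vertex is \emph{seen} if it lies on $\gamma$ or has already been reached. Suppose that the explored half-edge stands for an unpaired half-edge of $G$.
\begin{itemize}
\item If the draw falls on an unseen vertex, we make this pairing in $G$ and copy the fugacity.
\item Otherwise we record a \emph{collision}. We pair the explored half-edge with the drawn one if possible, and with a uniform available half-edge if not. Its partner's vertex is now seen, and the ideal descendants are not copied to $G$.
\end{itemize}
Completing the pairing and the fugacities independently gives $G$ its correct conditional law. A collision can separate $G$ from the ideal forests only at the explored half-edge and at its partner. It therefore affects at most two blocks and at most two side half-edges. Let $N$ be the number of collisions.

\emph{Step 4: a pointwise bound.}
Fix $R$, $M$ and an assignment as in the definition of $Y_\gamma$. Consider a block whose side forest has at most $D$ vertices. Call it \emph{intact} if no collision affects it, its side forest avoids $R$, and it is followed by at least $2D$ of the vertices $v_1,\dots,v_{\ell-1}$.

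The side forest of an intact block is a forest of $G$. It contains no route vertex, and no neighbor of a route vertex that precedes the block. All edges at its vertices of depth less than $k$ have been exposed. Hence the recursion \eqref{eq:rec} follows this forest for $k$ levels. The degrees of these vertices sum to at most $2D$, and $\sum_{i<\ell}d_{v_i}\le M$, so none of them is cut. Each side message thus lies in its depth-$k$ interval. The input of the block lies in $\J$. The product of the $p_i$ over the block is therefore at most $W\le\omega$.

For all other route vertices we use $p_i\le\bar p_i$, which holds because leaves are never cut. Moreover $\bar p_i$ is at most the crude weight of $v_i$, times a factor $1+\lambda_0$ for each of its ideal side leaves that is missing from $G-R$. At most $|R|+2N$ leaves are missing in total.

Blocks whose forest exceeds $D$ vertices have $b=\omega$. Unaffected side forests are disjoint, so at most $|R|+2N+2D$ other blocks fail to be intact. For these, $b\le\omega/\delta$. Altogether,
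\begin{equation}\label{eq:pointwise}
Y_\gamma\le\delta^{-2D}\kappa^{2N}\prod_{\text{blocks}}\omega\prod_{\text{loose}}b .
\end{equation}

\emph{Step 5: summation.}
There are $O(\log^3n)$ draws, and all degrees are at most $n^{1-\beta}$. So each draw is a collision with conditional probability at most $n^{-\beta/2}$.

Let $N'$ count the collisions during the visit of one block or loose vertex. Tilt the law of this visit by its crude weight $b$. The draws remain independent, and each has density at most $1+\lambda_0$ with respect to the uniform law. It follows that
$$\E\big[b\,(\kappa^{2N'}-1)\mid\text{earlier visits}\big]\le n^{-\beta/3}\,\E_nb .$$
Since $\delta b\le\omega\le b$, a block satisfies
$$\E\big[\omega\,\kappa^{2N'}\mid\text{earlier visits}\big]\le(1+n^{-\beta/3}/\delta)\,\E_n\omega .$$
Applying these bounds successively in \eqref{eq:pointwise} yields
$$\E[Y_\gamma\mid\gamma\text{ present}]\le2\delta^{-2D}\prod_{\text{blocks}}\E_n\omega\prod_{\text{loose}}\E_nb .$$

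Now sum over routes of length $\ell$, charging a factor $1/(2m)$ to each of $v_1,\dots,v_\ell$. An inner vertex $v$ can be traversed in $d_v(d_v-1)$ ways, so inner vertices of degree $j+1$ contribute $a_j^{(n)}$. By Property~\ref{prop:block}, each block contributes a factor at most $1/2$, including its share of $e^{\eta|\gamma|}$. By \eqref{eq:tail}, the vertex $v_0$ contributes $O(n)$, and each of the at most $K$ other loose vertices contributes $O(1)$. The sum over $\ell$ converges geometrically, which proves \eqref{eq:moment}.
\end{proof}

\subsection{Running Time}

We count arithmetic operations, comparisons and uniform draws.

\begin{thm}\label{thm:main}
Consider setting \textup{(P)} or \textup{(L)}, and fix $A\ge1$. There is a constant $C$, which does not depend on the fugacities, such that the following holds whenever they are at most $\exp(n^A)$. With probability $1-o(1)$ over the graph, the fugacities and the algorithm:
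\begin{enumerate}
\item Algorithm~\ref{alg:sample}, which is exact on every graph, halts within $n^C$ operations;
\item an interval of length at most $n^{-A}$ containing $\log Z(G)$ is computed in $n^C$ operations.
\end{enumerate}
\end{thm}

\begin{proof}
Generate the insertion order from i.i.d.\ uniform marks in $[0,1]$. With probability $1-O(1/n)$, no two marks lie in the same cell of the grid of mesh $n^{-3}$. Each intermediate graph is then obtained from $G$ by dilution, with $s$ in this grid. Indeed, a vertex of fugacity $0$ has message and influence $0$, just as if it were absent. By a union bound, we may assume that Property~\ref{prop:decay} holds for all these $s$.

Let $\Lambda=1+\max_v\log(1+\lambda_v)=O(n^A)$. Since $x\le(1+x)(1-e^{-x})$, we have $\bar X\le\Lambda\bar p$ at every node. The derivative of the root's value with respect to the value of a cut node is $\pm p_0\cdots p_{\ell-1}$. By the mean value theorem, in any intermediate graph $H$, the length of \textsc{Bounds}$(H-R,v,M)$ is at most
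\begin{equation}\label{eq:width}
\Lambda n^6e^{C_1|R|-\eta M}\qquad\text{for }M\le\log^2n .
\end{equation}

For the second claim, $\log Z(G)$ is the sum of $\log Z(G_0)$ and the messages $X(H,v)$ of the successive insertions. Apply \eqref{eq:width} with $R=\emptyset$ and $M$ a large multiple of $\log n$.

For the first claim, let $M_1=\lceil8\eta^{-1}\log n\rceil$. Apply Property~\ref{prop:decay} to the true messages, for which $p_\ell\le\bar p_\ell$. By Property~\ref{prop:exact}, the probability that some insertion branches at a node that is cut at level $M_1$ is at most $n^7e^{-\eta M_1}=o(1)$.

Until this happens, the algorithm makes at most $n2^{M_1}$ calls. Each is on a graph $H-R$ with $|R|\le2M_1$. By \eqref{eq:width}, the probability that the coin of one of these calls is still undecided at level $M_2$ is at most
$$n2^{M_1}\,\Lambda n^6e^{2C_1M_1-\eta M_2}.$$
This is $o(1)$ when $M_2$ is a large multiple of $\log n$. The total cost is then $2^{M_1+M_2}n^{O(1)}$.
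\end{proof}

For a common fugacity, the upper bound on $\lambda$ can be removed. When $\lambda=\infty$, we let $Z(G)$ be the number of maximum independent sets.

\begin{cor}\label{cor:all}
The conclusions of Theorem~\ref{thm:main} hold in each of the following cases, with $C$ independent of $\lambda=\lambda_n$, after adding a rejection step when $\lambda>4^n$.
\begin{enumerate}
\item The graph is $G(n,c/n)$ with $c<e$, and $\lambda\in(0,\infty]$.
\item The graph is the configuration model with i.i.d.\ degrees of law $\pi_d=d^{-\tau}/\zeta(\tau)$, conditioned on an even sum, where $\tau>2$, and $\lambda\in[\lambda_0,\infty]$.
\end{enumerate}
\end{cor}

\begin{proof}
With high probability, the degrees of $G(n,c/n)$ satisfy the assumptions of (P). The bound on $\sum_ve^{d_v}$ follows from a second moment computation. Given its degrees, $G(n,c/n)$ is the configuration model conditioned to be simple. This event has probability bounded away from zero when $\sum_vd_v^2=O(m)$ \cite{Jan09}, so Theorem~\ref{thm:main} transfers. This argument also covers i.i.d.\ fugacities.

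In the second case, $d(d-1)\pi_d/\pi_1=(1-1/d)\,d^{2-\tau}$ has supremum less than $1$. The largest degree is at most $n^{1/(\tau-1)+o(1)}$ with high probability. So (L) holds.

It remains to treat $\lambda>\lambda'=4^n$. Let $\alpha$ be the independence number and $N_{\max}$ the number of maximum independent sets. For every finite fugacity $t\ge\lambda'$, the partition function lies between $t^\alpha N_{\max}$ and $t^\alpha(N_{\max}+2^{-n})$, and $1\le N_{\max}\le2^n$. An interval of length at most $1$ for $\log Z$ at fugacity $\lambda'$ therefore determines $\alpha$, and we increase $M$ until we have one. Counting at $\lambda$ then reduces to counting at $\lambda'$.

To sample, draw $I$ at fugacity $\lambda'$ and accept it with probability $(\lambda'/\lambda)^{\alpha-|I|}$, where $0^0=1$. Repeat until acceptance. The output is exact, and each trial succeeds with probability at least $1-2^{-n}$.
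\end{proof}

\section{Conclusions}\label{sec:concl}

The insensitivity to the fugacity that \cite{VBB15} found on the star can be achieved on $G(n,c/n)$ for all $c<e$, and on pure power-law graphs of every exponent $\tau>2$. The key step is Property~\ref{prop:crossP}: no choice of fugacities makes the Poisson recursion less stable than it is at the leaf removal fixed point.

Several questions remain. Theorem~\ref{thm:sharp} shows that correlation decay fails for $c>e$, but it is not a computational lower bound, and we do not treat $c=e$. Our running times hold with high probability rather than in expectation, and the exponents are not optimized. We do not know whether the Glauber dynamics, or coupling from the past, is polynomial at every fixed $\lambda$ when $c<e$. Finally, the Barab\'asi--Albert graphs simulated in \cite{VBB15} have no leaves and have correlated degrees, and our results do not cover them.

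\end{document}
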